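# Learning Positive Semidefinite Factorizations: Identifiability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive semidefinite (PSD) factorization extends nonnegative matrix factorization by replacing latent nonnegative vectors with $k\times k$ PSD matrices. Many algorithms fit this model, but criteria for identifying its factors have been limited to $k=2$ and to specially designed instances. The usual sufficiently scattered condition does not help, because no finite data set satisfies its PSD analogue. We introduce a condition that finite data sets can satisfy. For every $k$, over the real and the complex numbers, it implies that the minimum-volume factorization is the true one. When both factors satisfy it, the factorization is unique without any volume criterion. Random factors of any fixed rank are identifiable from $O(k^2)$ samples, which is optimal. Random factors of any rank below $k$ are identifiable from $O(k^4\log k)$ samples, which is optimal up to the logarithm at rank $k-1$. These guarantees survive the addition of arbitrary further samples, and the estimation error is linear in the noise level.

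**Keywords:** PSD factorization, Identifiability, Volume minimization, Sample complexity, Wigner's theorem.

## 1 Introduction

PSD factorizations arose in the study of semidefinite lifts (Fawzi et al., 2015). They are now used as latent factor models in recommendation (Stark, 2016), in probabilistic modeling (Glasser et al., 2019), and in learning quantum devices from data. Several algorithms are available for computing them (Lahat et al., 2021; Soh and Varvitsiotis, 2021).

Let $V$ be the space of $k\times k$ Hermitian matrices over $\mathbb F\in\{\mathbb R,\mathbb C\}$, with $k\ge2$. Its real dimension $r$ is $k(k+1)/2$ or $k^2$, respectively. A PSD factorization of size $k$ of an $m\times d$ matrix $X$ is a representation
$$X_{ij}=\operatorname{tr}(A_iB_j),\qquad A_i\succeq0,\quad B_j\succeq0. \tag{1}$$
We consider the full-rank case $\operatorname{rank}X=r$. Write $\mathcal A(B)=(\operatorname{tr}A_iB)_{i\le m}$, and let $\Omega$ be the set of PSD matrices of trace one. If the columns are scaled so that $B_j\in\Omega$, then (1) encloses the columns of $X$ in the convex body $\mathcal A(\Omega)$. In the quantum setting, the $B_j$ are unknown states and $\mathcal A$ is an unknown measurement.

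The substitution $(A_i,B_j)\mapsto(M^{-*}A_iM^{-1},MB_jM^*)$ leaves $X$ unchanged, and so does transposing all factors. The ambiguity can be much larger. If all factors are positive definite, every linear map of $V$ near the identity produces another factorization. We therefore study two questions.

1. *Identifiability.* When does a finite matrix $X$ determine its factors up to the unavoidable symmetries, with or without a minimum-volume criterion?
2. *Sample size and error.* How many columns are needed, and how does noise affect the result?

### 1.1 Related Work

#### 1.1.1 Polyhedral Cones

With diagonal factors, (1) is nonnegative matrix factorization. It is unique if both factors are *sufficiently scattered* (Huang et al., 2014). Under volume minimization, one scattered factor suffices (Fu et al., 2015; Lin et al., 2015). Chen et al. (2021) and Barbarino et al. (2025) obtain error bounds from quantitative versions of the condition, and Tatli and Erdogan (2021) treat other polytopes. These conditions ask the convex hull of the data to contain an ellipsoid inscribed in the latent polytope. This is possible because the ellipsoid touches the boundary at finitely many points.

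#### 1.1.2 Factorizations of Size Two

For $k=2$, the set $\Omega$ is a Euclidean ball. Fawzi et al. (2015) describe the space of PSD factorizations through nested cones and study its topology in this case. Dawson et al. (2024) characterize uniqueness of real factorizations of size two using rigidity theory. Dall'Arno et al. (2020) study minimum-volume inference of quantum measurements, and characterize its success by spherical designs when the state space is a ball. For $k\ge3$, $\Omega$ is neither a ball nor a polytope.

#### 1.1.3 Beyond Size Two

Wolf and Cirac (2008) prove that a trace-preserving map which is positive on the *whole* PSD cone has determinant at most one in absolute value, and they identify the cases of equality. This gives identifiability when every element of $\Omega$ is observed. Self-testing results identify states and measurements from experiments designed for that purpose (Miklin and Oszmaniec, 2021; Navascués et al., 2023). Soh and Chandrasekaran (2019) prove local convergence for a related factorization with low-rank latent matrices. Chen, Li, Li and Zhang (2023) learn quadratic images of a Gaussian vector by moments, which requires knowing the latent distribution.

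To our knowledge, for $k\ge3$ there was no scattering condition applicable to finite data, and no bound on the number of random factors that makes (1) globally unique.

### 1.2 Summary of Our Contribution

First, we give a deterministic scattering condition for the PSD cone and prove that it implies both forms of identifiability (Section 2). The constants in this result do not depend on $k$.

Second, we show that
$$\min\{C_sk^2,\;Ck^4\log k\}$$
random factors of rank $s$ suffice, for every $1\le s\le k-1$ (Section 3.1). The first bound has optimal order for fixed $s$. The second is optimal up to the logarithm for $s=k-1$. In particular, no factor needs to be close to rank one.

Third, we bound the error of the minimum-volume estimator under arbitrary bounded noise (Section 3.2).

The proofs use a stability version of Wigner's theorem that may be useful elsewhere (Lemma A.1). Its hypothesis holds only on average, and its error bound is linear and independent of dimension.

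### 1.3 Notation and Organization

Let $K\subset V$ be the PSD cone and $\mathcal P$ the set of rank-one orthogonal projections. Matrices carry the real Frobenius inner product and its norm $\|\cdot\|$. Put $\tau=\operatorname{tr}/k$, $\beta=\dim_{\mathbb R}\mathbb F$ and $b=2/\beta$.

For real-linear maps $T:V\to V$, we write $\operatorname{Tr}T$ for the trace, use the Hilbert–Schmidt inner product, and set $\|T\|_{\rm av}=\|T\|_{\rm HS}/\sqrt r$. The map $T$ is *unital* if $TI=I$. Define
$$Q_M(Y)=MYM^*,\qquad L_M(Y)=MY+YM^*,\qquad \mathfrak g=\{L_M:M\in\mathbb F^{k\times k}\},$$
and $(P\otimes R)(Y)=\langle R,Y\rangle P$. Let $\mathcal U$ be the compact group generated by transposition and the maps $Q_M$ with $M^*M=I$. Put
$$\mathcal D(T)=\min_{U\in\mathcal U}\|T-U\|_{\rm av}=\mathcal D(T^*).$$

For a finite set $\mathcal B\subset K$, let $\mathcal B^*=\{Y\in V:\langle Y,B\rangle\ge0\text{ for all }B\in\mathcal B\}$. We call $T$ *feasible* if $T\mathcal B\subset K$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

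Section 2 treats identifiability, and Section 3 treats random factors and noise. Proofs are in the supplementary material.

## 2 Identifiability of PSD Factorizations

### 2.1 Identifiability from a Determinant Inequality

Let $\operatorname{vol}(\mathcal A)$ be the $(r-1)$-dimensional volume of $\mathcal A(\Omega)$.

**Definition 1 (Identifiability and uniqueness).** A factorization with all $B_j\in\Omega$ is *identifiable under volume minimization* if the conditions
$$\mathcal A'B_j'=\mathcal AB_j,\quad B'_j\in\Omega\quad(j\le d),\qquad \operatorname{vol}(\mathcal A')\le\operatorname{vol}(\mathcal A)$$
imply $\mathcal A'=\mathcal AU^{-1}$ and $B_j'=UB_j$ for some $U\in\mathcal U$. Here $\mathcal A'$ may be any linear map.

A factorization is *unique* if every PSD factorization of $X$ of size $k$ has the form $(T^{-*}A_i,TB_j)$ with $T=Q_MU$, $M$ invertible and $U\in\mathcal U$.

As in the polyhedral case (Huang et al., 2014; Fu et al., 2015), both notions follow from an inequality of Hadamard type.

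**Definition 2 (Hadamard property).** A finite set $\mathcal B\subset K$ is *$\Lambda$-Hadamard*, where $\Lambda\ge1$, if:

- **(H1)** $\|Y\|\le\Lambda\operatorname{tr}Y$ for all $Y\in\mathcal B^*$.
- **(H2)** Every feasible unital $T$ satisfies $\log|\det T|\le-\min\{\mathcal D(T),1\}/\Lambda$.

This property is preserved when elements of $\mathcal B$ are multiplied by positive scalars, and when further PSD matrices are added.

**Theorem 1.** *Suppose that $\{B_j\}$ is $\Lambda$-Hadamard.*

1. *If all $B_j\in\Omega$ and $\mathcal A$ is injective, the factorization is identifiable under volume minimization.*
2. *If $\{A_i\}$ is also $\Lambda$-Hadamard, the factorization is unique.*

### 2.2 A Sufficiently Scattered Condition for the PSD Cone

For nonnegative vectors, sufficient scattering requires the dual cone of the data to lie in $\{y:\|y\|_2\le\sum_iy_i\}$. The direct translation is never satisfied.

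**Proposition 2.** *No finite $\mathcal B\subset K$ satisfies $\mathcal B^*\subset\{Y:\|Y\|\le\operatorname{tr}Y\}$.*

We therefore allow a tolerance in the global condition. Exactness is recovered from a second condition, on the contacts between the data and the boundary of $K$.

**Definition 3 ($(\varepsilon,\kappa)$-SS condition).** Let $\varepsilon,\kappa\in(0,1]$. A finite set $\mathcal B\subset K$ is *$(\varepsilon,\kappa)$-sufficiently scattered* if:

- **(S1)** For every $Y\in\mathcal B^*$ there is $R\in K$ with $\operatorname{tr}R\le\operatorname{tr}Y$ and $\|Y-R\|\le\varepsilon\operatorname{tr}Y$.
- **(S2)** If $\Delta\perp\mathfrak g$ and $u^*\Delta(B)u\ge0$ for all $B\in\mathcal B$ and $u\in\ker B$, then $\tau(\Delta I)\ge\kappa\|\Delta\|_{\rm av}$.

Condition (S1) says that a matrix which is nonnegative on the data is nearly PSD. Condition (S2) concerns first-order motions that push no factor out of $K$. Once congruences are removed, each such motion must increase the trace of the identity matrix.

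**Theorem 3.** *There is an absolute constant $c_0>0$ such that every $(\varepsilon,\kappa)$-sufficiently scattered set with $\varepsilon\le c_0\kappa^2$ is $\Lambda$-Hadamard, with $\Lambda=1/(c_0\kappa^2)$.*

We sketch the proof. Under (S1), the adjoint of a feasible unital map with large determinant is nearly an isometry, and it nearly preserves rank-one projections. The stable form of Wigner's theorem then places the map within $C\sqrt\varepsilon$ of $\mathcal U$. Under (S2), the log-determinant decreases linearly with the distance from $\mathcal U$, throughout a neighborhood of radius $c\kappa$.

## 3 Finite-Sample Analysis

### 3.1 Random Factors

Let $W_s=GG^*$, where $G$ is a $k\times s$ matrix of independent standard Gaussians over $\mathbb F$, with $\mathbb E|G_{ij}|^2=1$. After normalization, $W_1$ is uniform on $\mathcal P$.

**Assumption (A1).** For some $1\le s\le k-1$, the finite set $\mathcal B\subset K$ contains positive multiples of $N$ independent copies of $W_s$.

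The other elements of $\mathcal B$ are arbitrary. They may depend on the random ones and may outnumber them, so (A1) does not determine the moments of the data.

**Theorem 4.** *There are an absolute constant $C$ and constants $C_s$, depending only on $s$, with the following property. Under (A1), if*
$$N\ge N_0(k,s):=\min\{C_sk^2,\;Ck^4\log k\},$$
*then $\mathcal B$ is $(Cs)$-Hadamard with probability at least $1-\exp(-k^2N/N_0(k,s))$.*

The first bound is proved by verifying Definition 3. For the second, a likelihood comparison replaces (S1). Combining Theorems 1 and 4 gives our main conclusion.

**Corollary 5.** *Suppose that $\{B_j\}\subset\Omega$ satisfies (A1) with $N\ge N_0(k,s)$. With probability at least $1-e^{-k^2}$, the factorization is identifiable under volume minimization, simultaneously for all injective $\mathcal A$. If $\{A_i\}$ also satisfies (A1), with rank $s'$ and at least $N_0(k,s')$ random elements, then the factorization is unique with probability at least $1-2e^{-k^2}$.*

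The equality $\operatorname{rank}X=r$ already requires $r\ge k^2/2$ rows and columns, so the order $k^2$ cannot be improved. At the other end of the range, many more samples are necessary.

**Proposition 6.** *Let $\mathcal A$ be injective, and let the column factors be $N$ independent copies of $W_{k-1}/\operatorname{tr}W_{k-1}$. If $N<r^2-r-2k^2$, then almost surely the factorization does not minimize the volume, even locally.*

**Remark 3.1.** The restriction $s\le k-1$ is necessary. Finitely many positive definite elements of $\Omega$ stay in $\Omega$ under a small dilation about $I/k$. This yields a factorization of smaller volume.

### 3.2 Error Analysis

Suppose that we observe $y_j=\mathcal AB_j+e_j$, with $B_j\in\Omega$ and $\|e_j\|\le\eta$. Let $(\hat{\mathcal A},\hat B_j)$ satisfy
$$\hat B_j\in\Omega,\qquad\|y_j-\hat{\mathcal A}\hat B_j\|\le\eta,\qquad\operatorname{vol}(\hat{\mathcal A})\le\operatorname{vol}(\mathcal A).$$
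Any minimizer of the volume under the first two constraints qualifies.

**Theorem 7.** *Let $\{B_j\}$ be $\Lambda$-Hadamard, and let $\mathcal A$ be injective with smallest singular value $\sigma$. There is an absolute constant $C$ such that, if $\eta\le\sigma(\Lambda k)^{-C}$, then some $U\in\mathcal U$ satisfies*
$$\max_j\|\hat B_j-UB_j\|+\frac{\|\hat{\mathcal A}U-\mathcal A\|_{\rm op}}{\|\mathcal A\|_{\rm op}}\le(\Lambda k)^C\,\frac\eta\sigma .$$

On the event of Theorem 4, the prefactor is polynomial in $k$.

## 4 Discussion

We have shown that full-rank PSD factorizations of every size are identifiable from polynomially many random singular factors. Three questions remain. We do not determine the optimal sample size at intermediate ranks, and our constants $C_s$ come from a compactness argument. We give no efficient algorithm for finding the minimum-volume factorization. Finally, the case $\operatorname{rank}X<r$ needs other tools, since two factorizations need not then be related by an invertible map of $V$.

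---

# Supplementary Material

Section A proves the theorems. Section B proves the technical lemmas and the propositions.

## A Proofs of Main Theorems

### A.0 Standard Facts

**(F1) Moments of polynomials.** Let $f$ be a real polynomial of degree at most six, either in independent Gaussians or in the real and imaginary parts of the entries of a Haar element of $SO(n)$ or $U(n)$. Then $\|f\|_4\le C\|f\|_2$, and hence $\|f\|_2\le C\|f\|_1$.

This is hypercontractivity (Gross, 1975). For the groups, the logarithmic Sobolev constant is $O(1/n)$ (Meckes, 2019, Chapter 5). The Laplacian preserves these polynomials and has eigenvalues $O(n)$ on them, since they are matrix coefficients of tensor powers of order at most six.

Since $\mathbb Ef\ge\|f\|_1-2\,\mathbb P(f<0)^{1/2}\|f\|_2$, there is an absolute $\gamma_0>0$ such that
$$\mathbb P(f<0)\le\gamma_0\quad\Longrightarrow\quad\mathbb Ef\ge c\|f\|_2. \tag{A.1}$$

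**(F2) Nets.** Consider a class of sets of VC dimension at most $D$, and let $0<\gamma<1/2$. Take $N\ge C(D/\gamma)\log(1/\gamma)$ independent samples. With probability at least $1-e^{-c\gamma N}$, every set in the class that contains no sample has probability at most $\gamma$ (Blumer et al., 1989).

The sets $\{f<0\}$, for $f$ in a $D$-dimensional vector space, have VC dimension at most $D$. Sets defined by a Boolean combination of $t$ polynomial inequalities, of degree at most $t$ in $D$ parameters, have VC dimension $O(D\log t)$ for $t\ge2$ (Goldberg and Jerrum, 1995).

**(F3) Infinitesimal symmetries.** If $\langle q,\Delta p\rangle=0$ for all orthogonal $p,q\in\mathcal P$, then $\Delta\in\mathfrak g$ (Damm, 2004).

**(F4) Random projections.** If $p$ is uniform on $\mathcal P$, then
$$\mathbb E\,p\otimes p=\frac{I\otimes I+b\,\mathrm{Id}}{k(k+b)}.$$
In particular, $\mathbb E\|\Gamma p\|^2\ge\frac12\|\Gamma\|_{\rm av}^2$ for every linear $\Gamma:V\to V$.

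### A.1 Proof of Theorem 1

By (H1), $\operatorname{tr}Y>0$ for every nonzero $Y\in\mathcal B^*$. Thus $I$ lies in the interior of the cone generated by $\mathcal B$, and $\mathcal B$ spans $V$.

Let $T$ be feasible and invertible. Then $M=TI$ is positive definite, and $Q_{M^{-1/2}}T$ is feasible and unital. Since $\det Q_{M^{1/2}}=(\det M)^{r/k}$, (H2) gives
$$|\det T|\le(\det TI)^{r/k}, \tag{A.2}$$
with equality only if $T\in Q_{M^{1/2}}\,\mathcal U$.

In both parts of the theorem, $\operatorname{rank}X=r$. A competing $\mathcal A'$ is therefore injective and has the same range as $\mathcal A$. The map $T=(\mathcal A')^{-1}\mathcal A$ satisfies $TB_j=B_j'$, so it is feasible.

*Part 1.* The map $T$ preserves the trace on a spanning set, and hence everywhere. It follows that $\operatorname{vol}(\mathcal A')=\operatorname{vol}(\mathcal A)/|\det T|$. By (A.2) and the AM–GM inequality,
$$1\le|\det T|\le(\det TI)^{r/k}\le\tau(TI)^r=1 .$$
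So $TI=I$ and $T\in\mathcal U$.

*Part 2.* Here $T^{-*}A_i=A_i'\succeq0$. Apply (A.2) to $T$ and to $T^{-*}$, and multiply:
$$1\le\big(\det TI\cdot\det T^{-*}I\big)^{r/k}\le\big(\langle TI,T^{-*}I\rangle/k\big)^r=1 .$$
So equality holds in (A.2). ∎

### A.2 Proof of Theorem 3

We use two lemmas.

**Lemma A.1 (Stable Wigner theorem).** *Let $O$ be a linear isometry of $V$, and let $p$ be uniform on $\mathcal P$. Then $\mathcal D(O)^2\le C\,\mathbb E\operatorname{dist}(Op,\mathcal P)^2$.*

**Lemma A.2 (Local inequality).** *There is an absolute $c_1>0$ such that, under (S2), every feasible unital $T$ with $\mathcal D(T)\le c_1\kappa$ satisfies $\log|\det T|\le-\kappa\mathcal D(T)/2$.*

We may take $\varepsilon=c_0\kappa^2$. Condition (S1) gives $\|Y\|\le2\operatorname{tr}Y$ on $\mathcal B^*$, which proves (H1). For (H2), it suffices to consider a feasible unital $T$ with $\log|\det T|\ge-\varepsilon$.

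*Step 1: the adjoint is nearly an isometry.* The map $\Phi=T^*$ preserves the trace and sends $\mathcal P$ into $\mathcal B^*$. By (S1), $\|\Phi p\|\le1+\varepsilon$ for all $p\in\mathcal P$.

Let $\Phi_0$ be the restriction of $\Phi$ to traceless matrices, so that $\det\Phi_0=\det T$. Let $\sigma_1,\dots,\sigma_{r-1}$ be its singular values and $\mu$ their mean square. Put $z=\Phi(I/k)-I/k$. By (F4),
$$\mathbb E\|\Phi p\|^2-1=\|z\|^2+(1-1/k)(\mu-1)\le3\varepsilon .$$
The inequality $(\sigma-1)^2\le\sigma^2-1-2\log\sigma$ gives
$$0\le\frac1{r-1}\sum_i(\sigma_i-1)^2\le\mu-1+\varepsilon .$$
Hence this average and $\|z\|^2$ are at most $C\varepsilon$, and $\mathbb E\|\Phi p\|^2\ge1-\varepsilon$.

Let $O$ fix $I$ and act on traceless matrices as the polar factor of $\Phi_0$. Then $\mathbb E\|(\Phi-O)p\|^2\le C\varepsilon$. By (F4), $\|\Phi-O\|_{\rm av}^2\le C\varepsilon$.

*Step 2: it nearly preserves $\mathcal P$.* Let $R$ be the matrix that (S1) provides for $\Phi p$. Since $R\succeq0$ and $\operatorname{tr}R\le1$, we have $\lambda_{\max}(R)\ge\|R\|^2$. Therefore
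$$\operatorname{dist}(R,\mathcal P)^2=1+\|R\|^2-2\lambda_{\max}(R)\le1-\|R\|^2\le1-\|\Phi p\|^2+3\varepsilon .$$
Taking expectations and using Step 1 gives $\mathbb E\operatorname{dist}(Op,\mathcal P)^2\le C\varepsilon$.

Lemma A.1 now yields $\mathcal D(T)=\mathcal D(\Phi)\le C\sqrt\varepsilon$. This is at most $c_1\kappa$ if $c_0$ is small, and Lemma A.2 proves (H2). ∎

### A.3 Proof of Theorem 4

We need three more lemmas.

**Lemma A.3 (Contact inequality).** *Let $(p,q)$ be a uniformly random pair of orthogonal elements of $\mathcal P$. If $\Delta\perp\mathfrak g$, then $\|\Delta\|_{\rm av}^2\le Ck^2\,\mathbb E\langle q,\Delta p\rangle^2$.*

**Lemma A.4.** *For every $s$ and $\varepsilon>0$ there is $\gamma>0$, independent of $k$, such that every $Y\in V$ with $\mathbb P(\langle Y,W_s\rangle<0)\le\gamma$ satisfies the conclusion of (S1).*

**Lemma A.5.** *For every $\varepsilon>0$ there is $\gamma>0$, depending only on $\varepsilon$, with the following property. If $s\le k-1$, $T$ is unital, $\mathbb P(TW_s\notin K)\le\gamma$ and $\log|\det T|\ge-\gamma$, then $\mathcal D(T)\le\varepsilon/\sqrt k$.*

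We may assume that $\mathcal B$ consists of the $N$ random matrices.

*Step 1: (S2) holds with $\kappa=c/\sqrt s$ once $N\ge Ck^2s^2$.*

Fix a subspace $E\subset\mathbb F^k$ of dimension $s+1$. For $B\sim W_s$, the intersection $E\cap\ker B$ is almost surely a line. Let $q_E(B)$ be the projection onto it. The function
$$f_{\Delta,E}(B)=\langle q_E(B),\Delta B\rangle/\operatorname{tr}B$$
depends on $\Delta$ only through the compression of its output to $E$. As $\Delta$ varies, these functions form a vector space of dimension at most $r(s+1)^2$.

Let $\gamma$ be a small absolute constant. Apply (F2) for each $E$, and then apply Markov's inequality with $E$ uniformly random. With probability at least $1-Ce^{-cN}$, the conclusion of (F2) holds for all $E$ outside a set of measure $\gamma$. On this event, every $\Delta$ satisfying the hypotheses of (S2) has
$$\mathbb P_{B,E}\big(f_{\Delta,E}(B)<0\big)\le2\gamma. \tag{A.3}$$

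Write $f=f_{\Delta,E}(B)$ and $q=q_E(B)$. Let $\lambda$ be the spectrum of $B/\operatorname{tr}B$. Given $\lambda$, the pair $(B/\operatorname{tr}B,q)$ is a Haar conjugate of a fixed pair. So $f$ is a polynomial of degree four in a Haar matrix.

Suppose that $s\ge2$, and put $\omega=\|\lambda\|^2-1/(k-1)$. If $g_i$ are the columns of $G$, then
$$\|\lambda\|^2\ge\frac1s+\frac{\sum_{i\ne j}|g_i^*g_j|^2}{\|G\|^4}.$$
The numerator has mean $s(s-1)k$, and $\mathbb E\|G\|^2=ks$. By (F1) and the Paley–Zygmund and Markov inequalities, the last fraction is at least $c/(k-1)$ with probability at least $c$. In that case $\omega\ge c/s$. By (A.3), we can therefore fix $\lambda$ such that
$$\omega\ge c/s\qquad\text{and}\qquad\mathbb P(f<0\mid\lambda)\le\gamma_0.$$

Now condition also on $q$. The mean of $f$ does not depend on $\lambda$. Its variance is proportional to $\omega$, because conjugation acts irreducibly on the traceless Hermitian matrices on $\ker q$. A rank-one spectrum has $\omega\le1$. Comparing with it gives
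$$\mathbb E[f^2\mid\lambda]\ge(c/s)\,\mathbb E\langle q,\Delta p\rangle^2 .$$
For $s=1$, this bound and $\mathbb P(f<0\mid\lambda)\le\gamma_0$ are immediate.

Since $\mathrm{Id}\in\mathfrak g$, we have $\operatorname{Tr}\Delta=0$. Thus (F4) gives
$$\mathbb E[f\mid\lambda]=\frac{\mathbb E\langle q,\Delta(I-q)\rangle}{k-1}=\Big(1-\frac1{k+b}\Big)\frac{\tau(\Delta I)}{k-1}.$$
By (A.1) and Lemma A.3, $\tau(\Delta I)\ge c\|\Delta\|_{\rm av}/\sqrt s$.

*Step 2: the bound $C_sk^2$.* Take $\varepsilon=c_0\kappa^2$, and take $\gamma$ from Lemma A.4. Apply (F2) to the sets $\{B:\langle Y,B\rangle<0\}$, which have VC dimension at most $r$. If $N\ge C_sk^2$, then (S1) holds with probability at least $1-e^{-c\gamma N}$. Theorem 3 gives the claim.

*Step 3: the bound $Ck^4\log k$.* Apply (F2) to the same sets, at level $\gamma_0$. The variable $\langle Y,W_s\rangle$ has mean $s\operatorname{tr}Y$ and variance $bs\|Y\|^2$. So (A.1) gives $\|Y\|\le C\sqrt s\operatorname{tr}Y$ on $\mathcal B^*$, which is (H1).

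Since $\kappa\ge c/\sqrt k$, there is an absolute $\varepsilon$ with $\varepsilon/\sqrt k\le c_1\kappa$. Take the corresponding $\gamma$ from Lemma A.5. A Hermitian matrix is PSD exactly when the $k$ elementary symmetric functions of its eigenvalues are nonnegative. Hence the sets $\{B:TB\notin K\}$ have VC dimension $O(r^2\log k)$. By (F2), with probability at least $1-e^{-cN}$, every feasible $T$ satisfies $\mathbb P(TW_s\notin K)\le\gamma$.

Let $T$ be feasible and unital. Either $\log|\det T|<-\gamma$, or Lemmas A.5 and A.2 give $\log|\det T|\le-\kappa\mathcal D(T)/2$. This proves (H2).

Use Step 2 or Step 3, according to which term attains $N_0$. Enlarging $C$ and $C_s$ gives the stated probability. ∎

### A.4 Proof of Theorem 7

Let $t=\max_j|\langle Y,B_j\rangle|$. Then $tI\pm Y\in\mathcal B^*$, and adding the two instances of (H1) gives
$$\|Y\|\le\Lambda k\max_j|\langle Y,B_j\rangle|. \tag{A.4}$$

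*Step 1: a feasible map.* Let $\Pi$ be the nearest-point projection onto the affine hull of $\mathcal A(\Omega)$. The affine self-map $\mathcal A^{-1}\Pi\hat{\mathcal A}$ of $\{\operatorname{tr}=1\}$ extends to a linear trace-preserving map $S$. Projection increases neither volumes nor distances, so
$$|\det S|\le1,\qquad\|S\hat B_j-B_j\|\le2\eta/\sigma .$$
For unit $Y$, (A.4) gives $\|S^*Y\|\ge1/(\Lambda k)-2\eta/\sigma$. Thus $T=S^{-1}$ exists, $\|T\|_{\rm op}\le2\Lambda k$, and
$$\|TB_j-\hat B_j\|\le\nu:=4\Lambda k\eta/\sigma .$$
The map $T_1=T+\nu I\otimes I$ is therefore feasible. It multiplies traces by $1+k\nu$, and $\det T_1=(1+k\nu)\det T$.

*Step 2: applying (H2).* The matrix $M=T_1I$ is positive definite, and $\det M\le(1+k\nu)^k$. So the feasible unital map $T_2=Q_{M^{-1/2}}T_1$ satisfies $\log|\det T_2|\ge-rk\nu$. By (H2),
$$\|T_2-U\|_{\rm op}\le\Lambda r^{3/2}k\nu$$
for some $U\in\mathcal U$.

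Since $T_2^*M=(1+k\nu)I$ and $UI=I$, we obtain $\|M-I\|\le(\Lambda k)^C\nu$. Bounds of the same form follow for $\|T-U\|_{\rm op}$ and for $\max_j\|\hat B_j-UB_j\|$.

Finally, (A.4) gives
$$\|\hat{\mathcal A}U-\mathcal A\|_{\rm op}\le\Lambda k\Big(2\eta+\|\hat{\mathcal A}\|_{\rm op}\max_j\|UB_j-\hat B_j\|\Big).$$
Substitute $\|\hat{\mathcal A}\|_{\rm op}\le\|\mathcal A\|_{\rm op}+\|\hat{\mathcal A}U-\mathcal A\|_{\rm op}$, rearrange, and use $\sigma\le\|\mathcal A\|_{\rm op}$. ∎

## B Proofs of Technical Lemmas and Propositions

### B.1 Proof of Lemma A.1

We build the symmetry from one reference vector, as in Bargmann's (1964) proof of the exact theorem. Navascués et al. (2023) prove a different robust version, for finite sets of states. Put $\alpha^2=\mathbb E\operatorname{dist}(Op,\mathcal P)^2$. We may assume that $\alpha$ is small.

*Step 1: one plane.* Let $u,v$ be orthonormal, and let $I_E$ be the projection onto their span $E$. Let $\sigma_1,\dots,\sigma_{\beta+1}$ be the Pauli matrices over $\mathbb F$ in this basis. Set
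$$p_l^\pm=\tfrac12(I_E\pm\sigma_l),\qquad e=\sum_{l,\pm}\operatorname{dist}(Op_l^\pm,\mathcal P).$$
For a uniform pair $(u,v)$, we have $\mathbb Ee^2\le36\alpha^2$. Write $\approx$ for equality up to an error of norm $Ce$. We claim that some linear or antilinear isometry $J:E\to\mathbb F^k$ satisfies
$$O(zz^*)\approx(Jz)(Jz)^*\quad\text{for all unit }z\in E. \tag{B.1}$$

We may assume that $e$ is small. Choose unit vectors $w_l^\pm$ with $Op_l^\pm\approx w_l^\pm(w_l^\pm)^*$. Since $O$ is an isometry, $|(w_l^+)^*w_l^-|^2\le Ce$. So the matrices $N_l=[w_l^+,w_l^-]$ have singular values bounded away from zero. Also $N_lN_l^*\approx OI_E$ for every $l$.

Let $\Pi$ project onto the range of $N_1$. Then $(I-\Pi)N_lN_l^*\approx0$, and hence $(I-\Pi)N_l\approx0$. We may thus take all $w_l^\pm$ in the range of $\Pi$. With Pauli matrices $\sigma'$ on this plane,
$$Op_l^\pm\approx\tfrac12(\Pi+n_l^\pm\cdot\sigma')$$
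for unit vectors $n_l^\pm\in\mathbb R^{\beta+1}$.

Put $m_l=(n_l^+-n_l^-)/2$ and $t_l=(n_l^++n_l^-)/2$. Then $O\sigma_l\approx m_l\cdot\sigma'$, so the $m_l$ are within $Ce$ of an orthonormal basis. Moreover $OI_E\approx\Pi+t_l\cdot\sigma'$, so $t_l\approx t_1$. Since $t_l\perp m_l$ for every $l$, we get $t_1\approx0$.

Up to $Ce$, the map $O$ therefore sends $I_E$ to $\Pi$ and acts orthogonally on Pauli coordinates. Every such map is induced by a linear or antilinear isometry between the two planes. This proves (B.1).

*Step 2: one matrix for all planes.* Fix $u$ with $\mathbb E[e^2\mid u]\le36\alpha^2$. Let $ww^*\in\mathcal P$ be nearest to $O(uu^*)$. Define a real-linear map on $u^\perp$ by
$$M_0v=O(uv^*+vu^*)\,w .$$
For each $v$, choose the phase of $J$ so that $Ju\approx w$. Polarizing (B.1) gives $M_0v'\approx Jv'$ for all unit $v'\in\mathbb Fv$.

In the real case, put $M_1=M_0$ and $M_2=0$. In the complex case, split $M_0=M_1+M_2$ into its linear and antilinear parts. For each unit $v$, both $\|M_1v\|$ and $\|M_2v\|$ are at most $\sqrt2$, and one of them is at most $Ce$. Their squares are PSD Hermitian forms in $v$. So (F4), applied on $u^\perp$, gives
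$$\mathbb E\|M_1v\|^2\;\mathbb E\|M_2v\|^2\le2\,\mathbb E\big[\|M_1v\|^2\|M_2v\|^2\big]\le C\alpha^2 .$$
Since $\|M_0v\|\approx1$, one factor on the left is at least $c$. Composing $O$ with transposition exchanges the two factors. We may therefore assume that $\mathbb E\|M_2v\|^2\le C\alpha^2$.

Extend $M_1$ to a matrix $M$ by setting $Mu=w$. For every unit $z\in\operatorname{span}(u,v)$,
$$\|(O-Q_M)(zz^*)\|\le C(e+\|M_2v\|).$$
If $J$ is linear, this follows from (B.1). Otherwise $e+\|M_2v\|\ge c$, and the bound is trivial.

For uniform $z$, the normalized projection of $z$ onto $u^\perp$ is uniform. Hence (F4) gives $\|O-Q_M\|_{\rm av}\le C\alpha$.

*Step 3: a unitary matrix.* Let $M=U\Sigma$ be a polar decomposition. Then $Q_M=Q_UQ_\Sigma$ is a polar decomposition on $V$, so $Q_U$ is an isometry nearest to $Q_M$. Therefore $\|O-Q_U\|_{\rm av}\le2\|O-Q_M\|_{\rm av}\le C\alpha$. ∎

### B.2 Proof of Lemma A.2

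Composing $T$ on the left with an element of $\mathcal U$, we may assume that $\mathrm{Id}$ is a point of $\mathcal U$ nearest to $T$. Put $D=\mathcal D(T)$, and write
$$T=\mathrm{Id}+L_M+\Delta,\qquad\Delta\perp\mathfrak g,\qquad\delta=\|\Delta\|_{\rm av}.$$
By first-order optimality, $T-\mathrm{Id}$ is orthogonal to $L_Z$ for every skew-Hermitian $Z$. Since $L_M^*=L_{M^*}$, we may take $M$ Hermitian.

*Step 1: the first-order term.* Unitality gives $\Delta I=-2M$. For $B\in\mathcal B$ and $u\in\ker B$, we have $u^*\Delta(B)u=u^*T(B)u\ge0$. So (S2) gives $2\tau(M)\le-\kappa\delta$.

Let $a_i$ be the eigenvalues of $M$. The eigenvalues of $L_M$ are $2a_i$, and $a_i+a_j$ for $i<j$ with multiplicity $\beta$. Consequently
$$\operatorname{Tr}L_M=2r\tau(M)\le-r\kappa\delta,\qquad2\tau(M^2)\le\|L_M\|_{\rm av}^2\le4\tau(M^2). \tag{B.2}$$
Also $4\tau(M^2)=\|\Delta I\|^2/k\le r\delta^2$. Thus $\delta\le D\le\sqrt{r+1}\,\delta$ and $\tau(M^2)\le D^2/2$.

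*Step 2: a lower bound on each $a_i$.* Let $q$ project onto the $i$-th eigenvector of $M$. We have $Q_{I-2q}=\mathrm{Id}-2(L_q-2q\otimes q)$. Since $\mathrm{Id}$ is at least as close to $T$ as $Q_{I-2q}$ is,
$$0\le\langle T,L_q-2q\otimes q\rangle=\beta\sum_{j\ne i}(1+a_i+a_j)-2\langle q,\Delta q\rangle .$$
As $|\langle q,\Delta q\rangle|\le\sqrt r\,\delta$, this gives $a_i\ge-1-CD\ge-9/8$ for small $c_1$.

*Step 3: the determinant.* Put $H=\mathrm{Id}+L_M$, $\rho(h)=\max\{|h|,1/4\}$ and $R=\rho(H)$. Apply the inequality $\log|\det S|\le(\|S\|_{\rm HS}^2-r)/2$ to $S=R^{-1}(H+\Delta)$. Using $\|R^{-1}H\|^2_{\rm HS}\le r$, $\operatorname{Tr}\Delta=0$ and $|h/\rho(h)^2-1|\le C|h-1|$, we obtain
$$\log|\det T|\le\operatorname{Tr}\log R+\langle R^{-2}H-\mathrm{Id},\Delta\rangle+8r\delta^2\le\operatorname{Tr}\log R+CrD\delta .$$

We claim that $\operatorname{Tr}\log R\le\operatorname{Tr}L_M$. The function $\varphi(h)=h-1-\log\rho(h)$ is nonnegative on $[-1/4,\infty)$. It is at least $c$ on $[-1/4,15/16]$, and at least $-3$ on $[-5/4,-1/4]$. Let
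$$J=\{i:a_i<-1/8\},\qquad J'=\{j:|a_j|\le1/16\}.$$
Then $|J|\le32kD^2$ and $|J'|\ge k/2$.

By Step 2, every eigenvalue $1+a_i+a_j$ of $H$ is at least $-5/4$, and it is below $-1/4$ only if $i,j\in J$. For $i\in J$ and $j\in J'$, it lies in $[-3/16,15/16]$. Hence
$$\operatorname{Tr}\varphi(H)\ge c|J||J'|-6|J|^2\ge0,$$
which proves the claim.

With (B.2), we conclude that
$$\log|\det T|\le-r\delta(\kappa-CD)\le-r\kappa\delta/2\le-\kappa D/2.\qquad∎$$

### B.3 Proof of Lemma A.3

Put $\theta^2=\mathbb E\langle q,\Delta p\rangle^2$. By (F3), in each fixed dimension $\theta$ is a norm on the space of linear maps modulo $\mathfrak g$. Equivalence of norms proves the lemma for $k\le5$.

Let $k\ge6$, and take a uniformly random orthonormal basis $e_1,\dots,e_k$. For $S\subset\{1,\dots,k\}$, let $E_S$ be the span of the corresponding vectors. Let $V_S$ be the Hermitian matrices supported on $E_S$, and $\Delta_S$ the compression of $\Delta$ to $V_S$. For $|S|\in\{4,5\}$, equivalence of norms provides a matrix $M_S$ on $E_S$ such that
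$$\eta_S:=\|\Delta_S-L_{M_S}\|_{\rm HS}\qquad\text{satisfies}\qquad\mathbb E\eta_S^2\le C\theta^2 .$$

Fix $S$ with $|S|=4$. Let $Z$ be the traceless part of $M_S$, extended by zero to $\mathbb F^k$. The map $L_Z$ preserves $V_S$ and each block
$$V_{S,w}=\{ze_w^*+e_wz^*:z\in E_S\},\qquad w\notin S,$$
and it vanishes on their orthogonal complement. We evaluate $0=\langle\Delta,L_Z\rangle$ block by block.

On $V_S$, the map $L_{M_S}-L_Z$ is a multiple of the identity, and $L_Z$ has trace zero. So this block contributes at least $-C\eta_S\|Z\|$.

For $w\notin S$, let $M'$ be the $S\times S$ block of $M_{S\cup\{w\}}$. On $V_S$,
$$\|L_{M'}-L_{M_S}\|_{\rm HS}\le\eta_S+\eta_{S\cup\{w\}}.$$
The kernel of $M\mapsto L_M$ contains only scalar matrices. Hence the traceless part of $M'$ is within $C(\eta_S+\eta_{S\cup\{w\}})$ of $Z$.

On $V_{S,w}$, the map $L_Z$ acts as $z\mapsto Zz$. The compression of $L_{M_{S\cup\{w\}}}$ acts as $z\mapsto(M'+tI)z$ for a scalar $t$. So this block contributes at least $\|Z\|^2-C(\eta_S+\eta_{S\cup\{w\}})\|Z\|$.

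Summing over the blocks gives
$$\|Z\|\le\frac C{k-4}\sum_{w\notin S}(\eta_S+\eta_{S\cup\{w\}}),$$
and so $\mathbb E\|Z\|^2\le C\theta^2$. The distance from $\Delta_S$ to the multiples of the identity thus has mean square at most $C\theta^2$.

Consider the standard orthonormal basis of $V$ built from the $e_i$. Any two of its elements lie in a common $V_S$ with $|S|=4$. Hence each off-diagonal entry of $\Delta$, and each difference of two diagonal entries, has mean square at most $C\theta^2$. Since $\operatorname{Tr}\Delta=0$, the same holds for each diagonal entry. Therefore $\|\Delta\|_{\rm HS}^2\le Cr^2\theta^2$, and $\|\Delta\|_{\rm av}^2\le Ck^2\theta^2$. ∎

### B.4 Proof of Lemma A.4

Suppose the lemma fails. Then there are matrices $Y_n$, of any sizes, that violate the conclusion of (S1) while $\mathbb P(\langle Y_n,W_s\rangle<0)\to0$.

Put $t_n=\operatorname{tr}Y_n$, and normalize so that $t_n^2+\|Y_n\|^2=1$. List the eigenvalues $\lambda_{n,i}$ by decreasing absolute value, padded with zeros. Along a subsequence,
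$$t_n\to t,\qquad\lambda_{n,i}\to\lambda_i,\qquad\|Y_n\|^2\to\sum_i\lambda_i^2+v\quad\text{for some }v\ge0 .$$

The variable $\langle Y_n,W_s\rangle/s$ has the law of $t_n+\sum_i\lambda_{n,i}(\xi_i-1)$, with independent $\xi_i\sim\chi^2_{\beta s}/(\beta s)$. Split this sum at an index that tends slowly to infinity. Since $|\lambda_{n,i}|\le i^{-1/2}$, the central limit theorem applies to the tail. The limit in law is
$$t+\sum_i\lambda_i(\xi_i-1)+\sqrt{v\operatorname{Var}\xi_1}\;g,$$
where $g$ is an independent standard Gaussian.

This limit is almost surely nonnegative, so none of its independent summands is unbounded below. Hence $v=0$ and all $\lambda_i\ge0$. For each $l$, with positive probability $\xi_1,\dots,\xi_l$ are arbitrarily small and the centered remainder is nonpositive. Therefore $\sum_i\lambda_i\le t$. The normalization then forces $t>0$.

Since $v=0$, the eigenvalue sequences converge in $\ell^2$. Let $R_n$ have the eigenvectors of $Y_n$ and the eigenvalues $(t_n/t)\lambda_i$. For large $n$, $R_n\succeq0$ and $\operatorname{tr}R_n\le t_n$, while $\|Y_n-R_n\|/t_n\to0$. This is a contradiction. ∎

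### B.5 Proof of Lemma A.5

We first turn containment and volume into a bound in total variation, as is done for simplices by Najafi et al. (2021). We then compare second and third moments. Take $\gamma$ small, and write $o$ for any quantity bounded by $C\gamma^c$.

*Step 1: raising the rank.* Let $n=k+1$ in the real case and $n=k$ in the complex case. Then $W=W_n=GG^*$ has a density $f$ proportional to $e^{-\beta\operatorname{tr}W/2}$ on $K$.

Let $P$ be an independent, uniformly random projection of rank $s$ on $\mathbb F^n$. Then $GPG^*$ has the law of $W_s$, and its mean given $G$ is $(s/n)W$. If $TW\notin K$, choose $q\in\mathcal P$ with $\langle q,TW\rangle<0$. Given $G$, the polynomial $\langle q,T(GPG^*)\rangle$ has negative mean. By (A.1), it is negative with probability at least $\gamma_0$. Hence the event $\mathcal E=\{TW\in K\}$ satisfies $\mathbb P(\mathcal E^c)\le\gamma/\gamma_0$.

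*Step 2: comparing likelihoods.* Let $f_T$ be the density of $TW$. Then
$$\frac f{f_T}(TW)=|\det T|\,\mathbf 1_{\mathcal E}\,e^{-\xi},\qquad\xi=\tfrac\beta2(\operatorname{tr}TW-\operatorname{tr}W).$$
Unitality gives $\mathbb E\xi=0$. The likelihood ratio has mean at most one, so $\mathbb E[\mathbf 1_{\mathcal E}e^{-\xi}]\le e^\gamma\le2$. By (F1),
$$c\|\xi\|_2\le\mathbb E\max\{-\xi,0\}\le2+o\|\xi\|_2,$$
and hence $\|\xi\|_2\le C$. It follows that
$$\int\sqrt{ff_T}\ge e^{-\gamma/2}\,\mathbb E\big[\mathbf 1_{\mathcal E}(1-\xi/2)\big]\ge1-o .$$
So $W$ and $TW$ are within $o$ in total variation.

Couple $W$ with a copy $W'$ of $TW$ so that $\mathbb P(W\ne W')\le o$. Let $h$ be a polynomial of degree at most three on $V$. Put $a=h(W)-\mathbb Eh(W)$ and $a'=h(W')-\mathbb Eh(W)$. Hölder's inequality and (F1) give $\|a-a'\|_2\le o(\|a\|_2+\|a'\|_2)$. Therefore
$$|\mathbb Eh(TW)-\mathbb Eh(W)|\le o\sqrt{\operatorname{Var}h(W)}. \tag{B.3}$$

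*Step 3: second moments.* Put $Z=W-nI$. It has covariance $bn\,\mathrm{Id}$, and $TW-nI=TZ$. We use the standard bound $\mathbb E\|G\|_{\rm op}^{2j}=O(k^j)$ for fixed $j$. For self-adjoint $\Gamma:V\to V$, the Gaussian Poincaré inequality and (F1) give
$$\operatorname{Var}\langle Z,\Gamma Z\rangle\le C\,\mathbb E\big[\|G\|_{\rm op}^2\|\Gamma Z\|^2\big]\le Ck^2\|\Gamma\|_{\rm HS}^2 .$$
By (B.3), $bn\,|\langle\Gamma,TT^*-\mathrm{Id}\rangle|\le ok\|\Gamma\|_{\rm HS}$. Thus $\|TT^*-\mathrm{Id}\|_{\rm HS}\le o$.

So $T$ is within $o$ of its polar factor in Hilbert–Schmidt norm, and that factor moves $I/\sqrt k$ by at most $o$. Correcting it by a rotation in one plane gives an isometry $O$ with
$$OI=I,\qquad\|T-O\|_{\rm HS}\le o .$$

*Step 4: third moments.* Let $\zeta=gg^*-I$ for a standard Gaussian vector $g$, and put $\Psi(S)=\mathbb E\operatorname{tr}[(S\zeta)^3]$. Since $Z$ is a sum of $n$ independent centered copies of $\zeta$, we have $\mathbb E\operatorname{tr}[(SZ)^3]=n\Psi(S)$.

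The Poincaré inequality gives
$$\operatorname{Var}\operatorname{tr}Z^3\le C\,\mathbb E\big[\|G\|^2_{\rm op}\|Z^2\|^2\big]\le Ck^6.$$
By (B.3), $|\Psi(T)-\Psi(\mathrm{Id})|\le ok^2$. Also
$$|\Psi(T)-\Psi(O)|\le C\,\mathbb E\big[\|(T-O)\zeta\|\,\|\zeta\|^2\big]\le ok^2 .$$

Write $gg^*=\|g\|^2p$, where $p$ is uniform on $\mathcal P$ and independent of $\|g\|$. Since $OI=I$ and $\operatorname{tr}Op=\|Op\|=1$,
$$\Psi(\mathrm{Id})-\Psi(O)=\mathbb E\|g\|^6\,\big(1-\mathbb E\operatorname{tr}[(Op)^3]\big).$$
Here $\mathbb E\|g\|^6\ge k^3$, and
$$\operatorname{dist}(Op,\mathcal P)^2=2-2\lambda_{\max}(Op)\le2-2\operatorname{tr}[(Op)^3].$$
Hence $\mathbb E\operatorname{dist}(Op,\mathcal P)^2\le o/k$. By Lemma A.1,
$$\mathcal D(T)\le\|T-O\|_{\rm av}+\mathcal D(O)\le o/\sqrt k.\qquad∎$$

### B.6 Proof of Proposition 2

Otherwise, $\mathcal B^*\cap\{\operatorname{tr}=1\}$ would be a polytope that lies in the unit ball and contains $\mathcal P$. Every element of $\mathcal P$ has unit norm, so each would be a vertex. But $\mathcal P$ is infinite. ∎

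### B.7 Proof of Proposition 6

Let $q_j$ project onto $\ker B_j$, and put $\xi_j=q_j\otimes B_j$. Let $\mathcal S$ be the span of all possible values of $\xi_j$. By continuity and (F3), $\mathcal S^\perp\subset\mathfrak g$. So $\dim\mathcal S\ge r^2-2k^2$.

The adjugate of $B_j$ is a positive multiple of $q_j$. Thus, up to a positive factor, $\xi_j$ is a polynomial in Gaussian variables. It therefore almost surely avoids any fixed subspace that does not contain $\mathcal S$.

The span of $I\otimes V$, $\mathrm{Id}$ and $\xi_1,\dots,\xi_{j-1}$ has dimension at most $r+N<\dim\mathcal S$. By induction, $\mathrm{Id},\xi_1,\dots,\xi_N$ are almost surely linearly independent modulo $I\otimes V$. Hence there is $\Delta\perp I\otimes V$ with
$$\operatorname{Tr}\Delta=1,\qquad\langle q_j,\Delta B_j\rangle=1\quad\text{for all }j.$$

For small $t>0$, the map $T=\mathrm{Id}+t\Delta$ preserves the trace, has determinant greater than one, and makes every $TB_j$ positive definite. The factorization $(\mathcal AT^{-1},TB_j)$ has smaller volume. If the $A_i$ are positive definite, its row factors are PSD as well. ∎
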